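\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE A Short Convergence Proof for\\[2mm] Full-Span Log-Linear Learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The full-span log-linear (FSLL) model is trained by greedy coordinate minimization of a continuous cost $f$ plus a discontinuous penalty that vanishes as the sample size $N$ grows.
The main theorem of Takabatake and Akaho states that the iterates satisfy $\lim_{N\to\infty}\lim_{t\to\infty}f(\theta^t(N))=\min f$.
Their proof first shows that the unpenalized algorithm converges and then compares the penalized and unpenalized trajectories.
We give a proof that needs neither step: it consists of one chain of inequalities and one convergent subsequence.
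The original proof assumes that $f$ has only one axis minimum, whereas we need only that axis minima are global.
An example shows that this assumption, which is missing from the printed statement, cannot be dropped.
For the Kullback--Leibler cost, we also allow the target distribution to vary arbitrarily with $N$.

\section{Introduction}
This paper has two aims:
\begin{itemize}
\item To give a short, self-contained proof of the convergence theorem for the FSLL learning algorithm,
\item To make the hypothesis and the limits in that theorem precise by examples.
\end{itemize}

The FSLL model \citep{TA2022} is a log-linear model with enough parameters to express every positive distribution on a finite set.
Its learning algorithm changes one parameter at a time and always takes the change that lowers the cost most.
The cost is the sum of a fitting term $f$ and a description length penalty, which charges for every non-zero parameter.
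Theorem 3 of \citet{TA2022}, which we call the {\it original theorem}, asserts that
\begin{equation}\label{eq: original}
\lim_{N\to\infty}\lim_{t\to\infty}f(\theta^t(N))=\min_\theta f(\theta),
\end{equation}
where $\theta^t(N)$ is the $t$-th iterate for sample size $N$.

The difficulty is the order of the limits: the algorithm runs forever on a discontinuous cost before the penalty is sent to zero.
The original proof, which is the only earlier proof that we know, has three stages.
First, accumulation points of the unpenalized algorithm are shown to be axis minima, a result that the authors attribute to \citet{Beck2015}.
Second, the unpenalized algorithm is shown to converge if the axis minimum is unique.
Third, it is argued that the penalized trajectory agrees with the unpenalized one up to a time $T(N)\to\infty$ and does not get worse afterward.

One standard way to analyze a greedy method is to compare each step with a fixed trial move and pass to a limit.
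For example, see \citet{Chen2012} for maximum block improvement and \citet{BeckEldar2013} for the greedy sparse-simplex method.
The general pattern goes back to \citet{Polak1968} and \citet{Zangwill1969}.
We borrow this idea.
Our observation is that a trial move bounds {\it all later} values of $f$, with an error that does not accumulate over time.
Therefore, the standard argument can be applied to a sequence made of one iterate for each $N$, and it treats both limits at once.

Section 2 states the setting and the theorems, and Section 3 gives two examples.
Section 4 compares the two proofs, and Section 5 summarizes the results and their extensions.
The proofs are collected in the Appendix.

\section{Greedy Learning and Its Convergence}
We begin with notation.
The parameter $\theta$ lies in $\mathbb R^d$, its components are $\theta_y$, and $e_y$ is the $y$-th unit vector.
We write $V=\bigcup_y\{se_y\mid s\in\mathbb R\}$ for the set of moves along one axis; note that $0\in V$.
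A point $a$ is an {\it axis minimum} of $f$ if $f(a)\le f(a+v)$ for all $v\in V$.
Expectation under $p$ is written $\left<\cdot\right>_p$, and $\partial_y$ stands for $\partial/\partial\theta_y$.

\subsection{Model and Cost Function}
Let $X=X_0\times\dots\times X_{n-1}$ be a finite set.
Let $\{\Phi_y\}_{y\in X}$ be a basis of the real functions on $X$ such that $\Phi_0\equiv1$ and every $\Phi_y$ takes values in $\{1,-1\}$.
The FSLL model uses a particular basis of this kind, and its distribution is
$$p_\theta(x)=\frac1{Z(\theta)}\exp\sum_{y\ne0}\theta_y\Phi_y(x),$$
where $Z(\theta)$ is the normalizing constant and $d=|X|-1$.
The cost for sample size $N$ is
\begin{gather*}
f_N(\theta)=f(\theta)+r(\theta,N),\qquad r(\theta,N)=\sum_{y:\theta_y\ne0}r_y(N),\\
r_y(N)=\frac1N\Bigl(\frac{\ln N}2+\sum_{i:y_i\ne0}\ln\bigl(n(|X_i|-1)\bigr)\Bigr).
\end{gather*}
In learning, $f$ is a Kullback--Leibler (KL) divergence; in the main theorem, $f$ is a general continuous function.
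That theorem needs only one property of the penalty:
\begin{equation}\label{eq: rho}
0\le r(\theta,N)\le\rho_N,\qquad \rho_N=\sum_{y\ne0}r_y(N)\to0\quad(N\to\infty).
\end{equation}

\subsection{Learning Algorithm}
Fix an initial point $\theta^0$; the FSLL algorithm takes $\theta^0=0$.
Following Section 2.3 of \citet{TA2022}, we consider sequences such that
\begin{equation}\label{eq: run}
\theta^0(N)=\theta^0,\qquad
\theta^{t+1}(N)\in\mathop{\arg\min}_{\theta\in\theta^t(N)+V}f_N(\theta),
\end{equation}
with ties broken arbitrarily.
We call such a sequence a {\it run}\footnote{For $\theta^0=0$ and $f$ as in Theorem \ref{thm: main}, runs exist because $f_N$ is lower semicontinuous and $\{\theta\mid f_N(\theta)\le f_N(0)\}$ is contained in the compact set $B$.}.
Since $0\in V$, the cost $f_N$ never increases along a run.

\subsection{Convergence to the Minimum}
The following is the main theorem.
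\begin{theorem}\label{thm: main}
Let $f:\mathbb R^d\to\mathbb R$ be continuous, and let $B=\{\theta\mid f(\theta)\le f(\theta^0)\}$ be bounded.
Choose any run for each $N$, and put
$$L_N=\limsup_{t\to\infty}f(\theta^t(N)),\qquad L=\limsup_{N\to\infty}L_N.$$
Then $L=f(a)$ for some axis minimum $a\in B$.
In particular, if
\begin{equation}\label{eq: H}
\text{every axis minimum of $f$ in $B$ is a global minimum,}\tag{H}
\end{equation}
then
\begin{equation}\label{eq: main}
\lim_{N\to\infty}\liminf_{t\to\infty}f(\theta^t(N))
=\lim_{N\to\infty}\limsup_{t\to\infty}f(\theta^t(N))
=\min_\theta f(\theta).
\end{equation}
\end{theorem}
The Appendix opens with the proof.

Let us check that Theorem \ref{thm: main} contains the original theorem.
\begin{description}
\item[Hypothesis:]
The original statement, together with the text before it, asks for continuity, a compact $B$, and a unique global minimum.
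Its proof also applies Corollary 1 of that paper, which requires a unique {\it axis} minimum.
This requirement implies \eqref{eq: H}, because a global minimum exists and is an axis minimum.
If the requirement is simply omitted, the statement is false (Section \ref{sec: ridge}).
\item[Conclusion:]
Eq.\eqref{eq: main} is Eq.\eqref{eq: original} whenever the inner limits in Eq.\eqref{eq: original} exist.
It also covers runs for which they do not exist, and such runs occur (Section \ref{sec: cycle}).
\end{description}

\subsection{Convergence to the Target Distribution}
Let $q$ be a positive distribution and $f(\theta)=KL(q\|p_\theta)$.
Then $B$ is bounded, \eqref{eq: H} holds, and $\min f=0$, as we verify in the Appendix.
Thus, Theorem \ref{thm: main} applies.

In learning, however, the target is the empirical distribution, so $f$ itself changes with $N$.
A theorem about one fixed $f$ does not directly cover this case.
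The next theorem does; it is not used in the proof of Theorem \ref{thm: main}.
\begin{theorem}\label{thm: KL}
Let $q_1,q_2,\dots$ be arbitrary positive distributions on $X$, and let $\{\theta^t(N)\}$ be a run from $\theta^0=0$ for the cost $KL(q_N\|p_\theta)+r(\theta,N)$.
Then
$$\lim_{N\to\infty}\limsup_{t\to\infty}KL(q_N\|p_{\theta^t(N)})=0.$$
If $q_N=q$ for all $N$, then $\lim_{t\to\infty}KL(q\|p_{\theta^t(N)})$ exists and equals $0$ for all sufficiently large $N$.
\end{theorem}
This is also proved in the Appendix.

\section{Examples}
The two examples below explain the form of Theorem \ref{thm: main}.
Both start from $\theta^0=0$.

\subsection{A Unique Global Minimum Is Not Enough}\label{sec: ridge}
Coordinate methods are well known to stall at points of non-differentiability \citep[see][]{Tseng2001}.
Let
$$f(\theta_1,\theta_2)=2|\theta_1-\theta_2|+|\theta_1+\theta_2-2|.$$
This function is continuous, has bounded sublevel sets, and has the unique global minimum $f(1,1)=0$.
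However, $f(0,0)=2$ and $f(s,0)=f(0,s)\ge2+|s|$.
Therefore, every run stays at the origin, and the left side of Eq.\eqref{eq: original} equals $2$.

\subsection{The Inner Limit May Not Exist}\label{sec: cycle}
Let $n=1$ and $|X|=5$.
Then $d=4$, and the four penalties $r_y(N)$ have a common value $\lambda>0$.
Let $f=\min\{g,h\}$, where
\begin{align*}
g&=(\theta_1-1)^2+D^2,\qquad
D=3|\theta_2-\theta_1|+|\theta_3-\theta_1+1|+|\theta_4-\theta_1+1|,\\
h&=\tfrac12+\operatorname{dist}\bigl(\theta_1,[1,\tfrac54]\bigr)+|\theta_2|+|\theta_3|+|\theta_4|.
\end{align*}
This function is continuous, has bounded sublevel sets, and has a unique axis minimum.
Put
$$R_s=(1+s,0,0,0),\quad P_s=(1+s,1+s,0,0),\quad Q_s=(1+s,1+s,s,0).$$
For every $N$ so large that $\lambda\le1/8$, the sequence
\begin{equation}\label{eq: cycle}
0,\ R_s,\ P_s,\ Q_s,\ P_s,\ Q_s,\ \dots\qquad\bigl(s=\sqrt{\lambda/3}\bigr)
\end{equation}
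is a run on which $f$ eventually alternates between $5s^2$ and $2s^2$.
These claims are checked in the Appendix.
The example relies on ties, which Eq.\eqref{eq: run} permits.

\section{Discussion}
The limitation of Theorem \ref{thm: main} is that, like the original theorem, it rests on compactness and gives no rate.
Its proof has two advantages.

The first is economy.
The proof never mentions the unpenalized algorithm, the sets of minimizers on each line, or the agreement time $T(N)$.
The three stages of the original proof are replaced by one argument of about the size of the first stage.

The second is that the proof avoids two assertions of the third stage that do not hold in general.
One assertion is that $f_N$ and $f$ have the same set of best moves for large $N$.
If $f=(\theta_1-1)^2+(\theta_2-1)^2+\sum_{y\ne1,2}\theta_y^2$ and the coordinates are labeled so that $r_1(N)<r_2(N)$, then $f$ has two best moves from the origin, while $f_N$ has only one for large $N$.
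The other assertion is that $f$ never increases along a penalized run, which Eq.\eqref{eq: cycle} contradicts.
We use only the monotonicity of $f_N$.

\section{Conclusion and Extension}
The convergence theorem for FSLL learning follows from continuity, compactness, \eqref{eq: H}, and two facts:
\begin{itemize}
\item No later iterate costs more than any candidate available now.
\item The penalty tends to zero uniformly in $\theta$.
\end{itemize}
Since nothing else is used, the proof of Theorem \ref{thm: main} extends to the following cases:
\begin{itemize}
\item Any penalty with $0\le r(\theta,N)\le\rho_N\to0$ and any set of moves $V$ containing $0$, such as block moves, with axis minima defined by that $V$.
\item The algorithm that halts when the best improvement is less than a threshold $\epsilon_N>0$, where $\epsilon_N\to0$.
We keep a halted sequence at its last point.
Then the third inequality in Eq.\eqref{eq: chain} holds with an extra $\epsilon_N$, so it suffices to replace $\rho_N$ by $\rho_N+\epsilon_N$.
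This algorithm always halts because $f_N\ge\min f$; hence, under \eqref{eq: H}, Eq.\eqref{eq: original} holds with ordinary limits.
\end{itemize}

\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm: main}}
The set $B$ is compact, so $f$ attains its global minimum.
Let $v\in V$ and $u>t$, and abbreviate $\theta^t(N)$ as $\theta^t$.
By Eq.\eqref{eq: rho} and Eq.\eqref{eq: run},
\begin{equation}\label{eq: chain}
f(\theta^u)\le f_N(\theta^u)\le f_N(\theta^{t+1})\le f_N(\theta^t+v)\le f(\theta^t+v)+\rho_N.
\end{equation}
Letting $u\to\infty$, we obtain
\begin{equation}\label{eq: key}
L_N\le f(\theta^t(N)+v)+\rho_N\qquad\text{for all $N$, $t$, and $v\in V$.}
\end{equation}
The case $t=0$ gives $L\le f(\theta^0+v)$ for all $v\in V$.
Thus, either $L=f(\theta^0)$ and we can take $a=\theta^0$, or $L<f(\theta^0)$.

In the latter case, choose $N_k\to\infty$ with $L_{N_k}\to L$, and choose an iterate $a_k$ of the run for $N_k$ with $|f(a_k)-L_{N_k}|<1/k$.
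Then $f(a_k)\to L<f(\theta^0)$, so $a_k\in B$ for large $k$, and a subsequence converges to some $a\in B$.
Along this subsequence, Eq.\eqref{eq: key} and the continuity of $f$ give
$$f(a)=L\le f(a+v)\qquad\text{for all $v\in V$.}$$
Hence $a$ is an axis minimum.

Under \eqref{eq: H}, we have $L=\min f$.
Since every $f(\theta^t(N))$ is at least $\min f$, Eq.\eqref{eq: main} follows.

\rightline{Q.E.D.}

\subsection*{Verification of the Hypotheses for the KL Cost}
Let $q$ be positive and $f(\theta)=KL(q\|p_\theta)$, that is,
$$f(\theta)=\left<\ln q\right>_q-\sum_{y\ne0}\theta_y\left<\Phi_y\right>_q+\ln Z(\theta).$$
Differentiating, we obtain
\begin{equation}\label{eq: derivatives}
\partial_yf=\left<\Phi_y\right>_{p_\theta}-\left<\Phi_y\right>_q,\qquad
\partial_y^2f=1-\left<\Phi_y\right>_{p_\theta}^2\le1.
\end{equation}
The Hessian is the covariance matrix of the $\Phi_y$ under $p_\theta$, so $f$ is convex.
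The gradient vanishes at an axis minimum, so \eqref{eq: H} holds.
Expanding $\ln q$ in the basis $\{\Phi_y\}$ gives a $\theta$ with $p_\theta=q$, so $\min f=0$.

On $B$, the sum $\sum_xq(x)(-\ln p_\theta(x))$ is bounded above, and its terms are non-negative.
Since $q$ is positive, every $\ln p_\theta(x)$ is bounded on $B$.
The $\theta_y$ are coefficients of $\ln p_\theta$ in the basis $\{\Phi_y\}$; therefore, $B$ is bounded.

\subsection*{Proof of Theorem \ref{thm: KL}}
Fix $N$, let $f(\theta)=KL(q_N\|p_\theta)$, and define $B$ and $L_N$ from this $f$.
Eq.\eqref{eq: key} concerns a single $N$, so it remains valid.
Since $f(\theta^t)\le f_N(0)=f(0)$, the run stays in the compact set $B$.
Choose a subsequence $\theta^{t_j}\to b_N$ with $f(b_N)=L_N$, and write $b=b_N$.

By Eq.\eqref{eq: key} and Eq.\eqref{eq: derivatives}, for all $y$ and $s$,
$$f(b)\le f(b+se_y)+\rho_N\le f(b)+s\,\partial_yf(b)+\frac{s^2}2+\rho_N.$$
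Taking $s=-\partial_yf(b)$, we obtain
\begin{equation}\label{eq: moments}
\bigl|\left<\Phi_y\right>_{p_b}-\left<\Phi_y\right>_{q_N}\bigr|\le\sqrt{2\rho_N},
\end{equation}
which also holds trivially for $y=0$.

Suppose that $b_y\ne0$.
Then $\theta^{t_j}_y\ne0$ for large $j$, so a move along the $y$-th axis cannot raise the penalty.
Hence, for every $s$,
$$f(\theta^{t_j})-f(\theta^{t_j}+se_y)
\le f_N(\theta^{t_j})-f_N(\theta^{t_j}+se_y)
\le f_N(\theta^{t_j})-f_N(\theta^{t_j+1}).$$
The right side tends to $0$ because $f_N(\theta^t)$ is non-increasing and bounded below.
Thus $f(b)\le f(b+se_y)$ for all $s$, and we have shown that
\begin{equation}\label{eq: support}
b_y\ne0\ \Longrightarrow\ \partial_yf(b)=0.
\end{equation}
It follows that $\sum_yb_y\partial_yf(b)=0$, that is, $\left<\ln p_b\right>_{p_b}=\left<\ln p_b\right>_{q_N}$.
With the entropy $S(p)=-\left<\ln p\right>_p$, we obtain\footnote{This is a case of the classical Pythagorean identity for the KL divergence \citep{Csiszar1975,DellaPietra1997}.}
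$$L_N=KL(q_N\|p_{b_N})=S(p_{b_N})-S(q_N).$$
Now let $N\to\infty$.
Since $\{\Phi_y\}$ is a basis, Eq.\eqref{eq: moments} gives $p_{b_N}-q_N\to0$.
The entropy is uniformly continuous on the probability simplex, so $L_N\to0$.

Finally, let $q_N=q$ for all $N$.
By Eq.\eqref{eq: support} and convexity, $L_N$ is the minimum of $f$ over one of the $2^d$ coordinate subspaces.
Thus $L_N$ takes finitely many values, and $L_N\to0$ forces $L_N=0$ for large $N$.
Since $f\ge0$, the limit in $t$ then exists and equals $0$.

\rightline{Q.E.D.}

\subsection*{Verification of the Example in Section \ref{sec: cycle}}
Both $g$ and $h$ are continuous and have bounded sublevel sets, so the same is true of $f$.

An axis minimum of $f$ is also an axis minimum of whichever of $g,h$ equals $f$ at that point.
The axis minima of $h$ are the points $R_s$ with $0\le s\le1/4$.
At these points $h=1/2$, whereas $P_s\in R_s+V$ and $f(P_s)=5s^2<1/2$; so this case does not occur.
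At an axis minimum of $g$, varying $\theta_2,\theta_3,\theta_4$ separately shows that $D=0$.
Adding $\delta$ to $\theta_1$ then changes $g$ by $2\delta(\theta_1-1)+26\delta^2$, so $\theta_1=1$.
Hence the global minimum $(1,1,0,0)$ is the only axis minimum of $f$.

Now let $\lambda=3s^2\le1/8$ with $s>0$, so that $s<1/4$.
If $\theta_1=0$, then $g\ge1$; if $\theta_2=0$, then $g\ge(\theta_1-1)^2+9\theta_1^2\ge9/10$.
Therefore, $f\ge1/2$ whenever $\theta_1\theta_2=0$.
In particular, every non-zero point of $V$ costs at least $1/2+\lambda=f_N(R_s)$, while $f_N(0)=3/2$.
This justifies the first step of Eq.\eqref{eq: cycle}.

For the later steps, note that
$$f_N(P_s)=5s^2+2\lambda=11s^2,\qquad f_N(Q_s)=2s^2+3\lambda=11s^2,\qquad 11s^2<\tfrac12.$$
It suffices to show that no move from $R_s$, $P_s$, or $Q_s$ reaches a point of cost less than $11s^2$.
At such a point, $f<1/2$, so $f=g$ and $\theta_1\theta_2\ne0$.
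From $R_s$, this leaves only the line in the direction $e_2$, which passes through $P_s$.
From $P_s$ or $Q_s$, there are two cases.
\begin{description}
\item[Changing $\theta_1$ or $\theta_2$ by $\delta$:]
The penalty is unchanged, and $D$ rises by at least $|\delta|$ from a value of at least $s$.
Thus $D^2$ rises by at least $2s|\delta|$, while $(\theta_1-1)^2$ falls by at most $2s|\delta|$.
The cost does not decrease.
\item[Changing $\theta_3$ or $\theta_4$:]
Let $k\in\{0,1,2\}$ be the number of zeros among $\theta_3,\theta_4$ after the move.
Then $D\ge ks$, so the cost is at least $\bigl(1+k^2+3(4-k)\bigr)s^2\ge11s^2$.
\end{description}
Hence Eq.\eqref{eq: cycle} is a run.

\end{document}
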